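# Model Selection for Regression Without a Complexity Term Using the Non-Normality of Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

The modulus of continuity information criterion of Koo and Kil (2008) scores a squared-loss fit by its absolute loss and adds a complexity term. This paper asks whether a change of loss can replace the complexity term altogether. We show that it can precisely when the noise is not Gaussian. For a large class of nonlinear fits, the standardized residuals move toward the normal law in proportion to the prediction risk, whether that risk comes from under-fitting or from over-fitting. The class includes penalized least squares over nonconvex models and noisy gradient descent, provided that the error is not concentrated on a few inputs. Among fits with comparable training error, choosing the one with the least normal residuals then satisfies an oracle inequality with leading constant one. The rule uses no parameter count, noise variance, derivative, validation sample, or refitting. For Gaussian noise, we prove that no rule based only on the samples and the trained functions has this property. An application to multilayer perceptrons is given.

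**Keywords:** regression models, model selection, residuals, non-Gaussian noise, multilayer perceptrons, modulus of continuity

## 1. Introduction

The empirical risk of a regression model underestimates its prediction risk because the model has adapted to the noise. Selection criteria correct for this by counting parameters, differentiating the fit with respect to the outputs, or training again on other data. Koo and Kil (2008) sought a criterion computable from the samples and the trained function alone. Their modulus of continuity information criterion (MCIC) has an unusual feature: models are fitted and evaluated in the squared loss, but the criterion uses the empirical risk in the absolute loss. A trained function thus has two empirical risks, only one of which it was trained to reduce. We ask whether comparing them reveals the prediction risk.

The answer depends on the noise. To first order, each empirical risk is a linear combination of the same two unknowns, the prediction risk and the correlation between the fit and the noise. The correlation cancels in a scale-free ratio of the two. For Gaussian noise the prediction risk cancels as well, but for Laplace noise, for example, it remains. Replacing the ratio by a distance from the normal law gives one criterion that works for every non-Gaussian law with exponential tails. The modulus of continuity is then needed only to exclude narrow spikes in the error.

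The closest earlier result is due to Mammen (1996). For M-estimators in linear models of growing dimension, he showed that the residual distribution is biased toward the law whose likelihood was used in fitting. We prove an expansion of this kind for fits that may be nonlinear, misspecified, and discontinuous in the data, identify its coefficient as the realized prediction risk, and derive a selection rule. Maximizing non-normality is an established principle in blind deconvolution (Donoho, 1981), and our two statistics come from tests of normality (Geary, 1935; Epps and Pulley, 1983). To our knowledge, they have not been shown to estimate differences in prediction risk.

Section 2 describes the problem and the existing criteria. Section 3 gives the expansion, the oracle inequality, and the Gaussian impossibility result. Section 4 treats multilayer perceptrons (MLPs), and Section 5 concludes. The proofs are in the appendices.

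## 2. Risk Estimates for Trained Regression Models

We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,N,$$
at fixed inputs. The noise terms are i.i.d. with a fixed law satisfying $E\varepsilon=0$ and $Ee^{|\varepsilon|/K}<\infty$ for some $K>0$. We choose units so that $E\varepsilon^2=1$. Our selection rules are scale invariant and do not use this normalization. The inputs, target, and models may depend on $N$. Throughout, $\ell=\ln N$.

Functions are identified with their vectors of values at the inputs, and $\|\cdot\|$ is the Euclidean norm. For an estimation function $g$, put
$$L(g)=\frac{\|g-f\|^2}{N},\qquad Q(g)=\frac{\langle\varepsilon,g-f\rangle}{N},\qquad \delta(g)=\max_i|g(x_i)-f(x_i)|.$$
Here $L(g)$ is the prediction risk in excess of the noise variance. With residuals $e_i=y_i-g(x_i)$, the two empirical risks are
$$R_{emp}(g)=\frac1N\sum_i e_i^2,\qquad R_{emp}(g)_{L_1}=\frac1N\sum_i|e_i|.$$
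Writing $\sigma_0^2=\|\varepsilon\|^2/N$, we have
$$R_{emp}(g)=\sigma_0^2+L(g)-2Q(g).\tag{1}$$
The first term is common to all candidates, so the difficulty lies in $Q$.

For linear estimators, the mean of $Q$ is a trace. This leads to asymptotically optimal selection (Shibata, 1981; Li, 1987) and to data-driven calibration of penalties (Arlot and Massart, 2009). For weakly differentiable estimators and Gaussian noise, the trace becomes a divergence (Stein, 1981; Efron, 2004), and Bellec and Zhang (2021) obtain oracle inequalities for Lipschitz estimators. Related corrections can be computed along training trajectories in linear models (Tan and Bellec, 2026).

Other methods run the learning algorithm on additional data sets. These include cross-validation (Arlot and Celisse, 2010) and wild refitting (Wainwright, 2025). The latter bounds $L$ from above for firmly non-expansive estimators and, unlike our method, permits heteroscedastic noise.

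All of these need access to the training procedure. The MCIC,
$$R_{emp}(g)_{L_1}+\text{const}\cdot N^{-1/2}\,\omega(g,h_0),$$
does not. Here $\omega(g,h)$ is the largest change of $g$ under a move of length at most $h$ along one coordinate axis. However, the bounds behind the MCIC apply Hoeffding's inequality to a fixed $g$, so they do not cover a function trained on the same samples.

## 3. Model Selection Criteria Based on the Shape of Residuals

This section specifies the admissible training procedures, relates their residuals to the prediction risk, and derives the selection rule.

### 3.1 The Complexity of Trained Functions

For $T\subset\mathbb R^N$, let $H(T,s)$ be the logarithm of the least number of sets of diameter at most $s$ that cover $T$. Fix $p\in(0,2)$.

**Definition 1** *A trained function $\hat g$ has complexity $D$ if its residuals sum to zero and it is obtained in one of two ways.*

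- ***Least squares.*** *A set $F$ and a penalty $\mathrm{pen}:F\to[0,\infty)$ are fixed in advance, and $\hat g\in F$ minimizes $\|y-g\|^2+\mathrm{pen}(g)$ to within $\sqrt D$. The set $T_F=\{g-f:g\in F,\ L(g)\le64\}$ satisfies*
$$H(T_F,s)\le D(\sqrt D/s)^p\qquad(0<s\le\sqrt D).$$
- ***Noisy queries.*** *An algorithm sees $y$ only through finitely many answers $\langle q_t,y\rangle+Z_t$, with independent standard normal $Z_t$. Each $q_t\in\mathbb R^N$ may depend on earlier answers, and always $\sum_t\|q_t\|^2\le D$. The output is finally shifted by a constant to center the residuals.*

The first case requires no convexity. A linear model with $n$ kernel functions, including the constant, has $D=Cn\ell$. A class with entropy $O(r^{-p})$ at root mean square distance $r$ has $D=CN^{p/(2+p)}$.

The second case requires no convergence of the algorithm. It includes gradient descent on $\|y-g_w\|^2$, for any architecture, when $N(0,4\tau^2)$ noise is added to each partial derivative. Then $D$ is a bound on $\tau^{-2}$ times the sum, over all steps, of the squared Frobenius norms of the Jacobian. Similar quantities appear in Pensia et al. (2018).

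The number $D$ enters only the analysis. Errors will be measured by
$$\mathcal E(\hat g)=\big(\delta(\hat g)^c+N^{-c}\big)\Big(L(\hat g)+\frac{D\ell^3}{N}\Big).$$

**Lemma 1** *Fix $b\in(0,1/2)$ and $A>0$. Let $\psi$ have at most linear growth, with $E\psi(\varepsilon)=E\varepsilon\psi(\varepsilon)=0$. There are positive constants $c=c(b,p)$, $C$, and $\delta_0$ such that the following holds for large $N$. If $\hat g$ has complexity $D\in[N^b,N^{1-b}]$, then with probability at least $1-N^{-A}$,*
$$\delta(\hat g)\le\delta_0\quad\Longrightarrow\quad\frac1N\big|\langle\psi(\varepsilon),\hat g-f\rangle\big|\le C\,\mathcal E(\hat g).$$

Appendices A.1–A.3 give the proof. The usual uniform bound on this correlation is $\sqrt{LD/N}$, which is at least as large as the risk when $L\le D/N$. The lemma gains a small factor because squared-loss training adapts to $\varepsilon$ but hardly at all to functions of $\varepsilon$ that are uncorrelated with it.

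### 3.2 Risk Expansions Based on the Residuals

Let $\hat\sigma^2=R_{emp}(g)$, and define
$$G(g)=\frac{R_{emp}(g)_{L_1}}{\hat\sigma},\qquad
J(g)=\int_0^1\Big|\frac1N\sum_{j=1}^N \exp(\mathrm ite_j/\hat\sigma)-e^{-t^2/2}\Big|^2\frac{dt}{t}.$$
The first is Geary's ratio, and the second measures the distance of the standardized residuals from normality. Put $\varphi(t)=Ee^{\mathrm it\varepsilon}$, $\Delta(t)=\varphi(t)-e^{-t^2/2}$, and
$$\gamma=\tfrac12|\Delta(1)|^2+\int_0^1t\,|\Delta(t)|^2\,dt.$$
Since $\varphi$ is analytic, $\gamma>0$ if and only if the noise is not Gaussian.

**Theorem 1** *Fix $b$ and $A$ as above. There are positive constants $c,C,\delta_0$ and a random variable $J_0$, depending only on the noise vector, such that the following holds for large $N$. If $\hat g$ has complexity $D\in[N^b,N^{1-b}]$, then with probability at least $1-N^{-A}$, $\delta(\hat g)\le\delta_0$ implies*
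$$|J(\hat g)-J_0+\gamma L(\hat g)|\le C\,\mathcal E(\hat g).\tag{2}$$
*Suppose also that the noise has a density that is Lipschitz near zero, with value $p_0$ at zero. Put $\mu=E|\varepsilon|$ and $\kappa=p_0-\mu/2$. Then, in the same sense,*
$$|R_{emp}(\hat g)_{L_1}-\mu_0-p_0L(\hat g)+\mu Q(\hat g)|\le C\,\mathcal E(\hat g),\tag{3}$$
$$|G(\hat g)-G_0-\kappa L(\hat g)|\le C\,\mathcal E(\hat g),\tag{4}$$
*where $\mu_0$ and $G_0$ depend only on the noise vector.*

Appendix A.4 gives the proof. Equations (1) and (3) are the two linear relations mentioned in the introduction, and $Q$ is absent from (2) and (4). The unknown $J_0$ and $G_0$ cancel when two candidates are compared.

For a normal scale mixture $\varepsilon=VZ$ with $V>0$ and $EV^2=1$, we have $\kappa=(EV^{-1}-EV)/\sqrt{2\pi}$. This is positive unless $V$ is constant. For Laplace, logistic, or scale-contaminated normal noise, one should therefore minimize the ratio $G$. The statistic $J$ needs neither a density nor knowledge of a sign.

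### 3.3 The Selection Rule and the Modulus of Continuity

Theorem 1 does not describe grossly under-fitted candidates, so we first discard them. Given $\hat g_1,\dots,\hat g_M$, define
$$\mathcal J=\Big\{j:R_{emp}(\hat g_j)\le\Big(1+\frac1{\ln N}\Big)\min_kR_{emp}(\hat g_k)\Big\},\qquad
\hat j\in\arg\max_{j\in\mathcal J}J(\hat g_j).\tag{5}$$
Write $L_j=L(\hat g_j)$, and let $j^*$ minimize $L_j$.

**Theorem 2** *Let the noise be non-Gaussian, let $M$ grow at most polynomially in $N$, and let $\hat g_j$ have complexity $D_j\in[N^b,N^{1-b}]$. Suppose that $L_{j^*}\to0$ in probability. Suppose also that, for some $C_0,\alpha>0$ and with probability tending to one,*
$$\delta(\hat g_j)\le C_0(L_j+D_j/N)^\alpha\quad\text{for every $j$ with }L_j\le1.\tag{6}$$
*Then there is $c=c(b,p,\alpha)>0$ such that, with probability tending to one,*
$$L_{\hat j}\le(1+o(1))\,L_{j^*}+N^{-c}\,\frac{D_{\hat j}+D_{j^*}}{N}.\tag{7}$$
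*In particular, if $L_j\ge N^{-c/2}D_j/N$ for all $j$ with probability tending to one, then $L_{\hat j}/L_{j^*}\to1$ in probability. When (4) applies and $\kappa>0$, the same holds for the minimizer of $G$ on $\mathcal J$.*

Appendix B.1 gives the proof. The remainder in (7) is smaller than the usual complexity penalty by a power of $N$. The benchmark is the best realized risk among functions trained on all $N$ samples.

Condition (6) says that the error is not concentrated on a few inputs. It can be verified through the modulus of continuity.

**Lemma 2** *Divide $[0,1]^m$ into cubes of side $h$, and suppose that each contains at least $Nh^m/2$ inputs. Then*
$$\sup_{[0,1]^m}|g-f|\le m\,\omega(g,h)+m\,\omega(f,h)+\sqrt{2L(g)/h^m}.$$

Appendix B.2 gives the proof. For uniformly distributed inputs, a common Hölder bound on $f$ and the candidates, with any positive exponent, thus yields (6).

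### 3.4 The Case of Gaussian Noise

For Gaussian noise, $\gamma=\kappa=0$. The next theorem shows that no other criterion avoids this failure. A *rule* is any possibly randomized choice between two trained functions that depends only on those functions and the samples. It may know the noise law.

**Theorem 3** *Let $x_i=i/N$ and let the noise be standard normal. For every sequence of rules there are targets and pairs of linear models, fitted by least squares, with the following properties. One fit has $L=O_P(N^{-1})$, the other has $L\ge N^{-3/4}$, and the rule chooses the worse fit with probability at least $1/2-o(1)$.*

*For the same targets and models under any non-Gaussian noise law of Section 2, rule (5) chooses the better fit with probability tending to one.*

Appendix B.3 gives the proof. Under Gaussian noise, some information about how the functions were trained is therefore indispensable.

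## 4. Application to Multilayer Perceptrons

Let the inputs be independent and uniform on $[0,1]^m$, and independent of the noise. Fix $B>0$, $a\in(0,1]$, and a target with $\omega(f,h)\le Bh^a$ for all $h$. Let $F_n$ consist of the networks
$$g(x)=w_0+\sum_{k=1}^nw_k\tanh\Big(\sum_{j=1}^mv_{kj}x^{(j)}+v_{k0}\Big)$$
with $\omega(g,h)\le Bh^a$ for all $h$ and with all weights except $w_0$ in $[-N,N]$. Let $F_n'$ be the same class with $B/2$ in place of $B$.

For $1\le n\le N^{1/(1+2a)}$, let $\hat f_n$ be a least squares fit in $F_n$, and let $\hat n$ be selected by (5). We now measure the excess expected risk over the whole input distribution, $\mathcal R(g)=\int(g-f)^2dx$. The corresponding index of resolvability (Barron, 1994) is
$$\rho_N=\min_n\Big\{\inf_{g\in F_n'}\mathcal R(g)+\frac nN\Big\}.$$

**Theorem 4** *Let the noise be non-Gaussian and let $\rho_N\to0$. For every $b>0$ there is $c>0$ such that, with probability tending to one,*
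$$\mathcal R(\hat f_{\hat n})\le(1+o(1))\min_n\mathcal R(\hat f_n)+N^{-c}\rho_N+N^{b-1}.$$
*If $\inf_{F_n}\mathcal R$ and $\inf_{F_n'}\mathcal R$ are both of order $n^{-2s}$, uniformly over the range of $n$, for some $s>a$, then*
$$\ln\frac{\mathcal R(\hat f_{\hat n})}{\min_n\mathcal R(\hat f_n)}\to0\quad\text{in probability}.$$

Appendix B.4 gives the proof. The last quantity is the log risk ratio studied in simulations by Koo and Kil (2008), made more demanding by subtracting the noise variance from both risks. It tends to zero although the rule never sees the number of hidden units.

## 5. Conclusion

Under non-Gaussian noise, the residuals of a squared-loss fit determine its prediction risk to first order, up to a term common to all candidates. This permits model selection from the samples and trained functions alone, which is impossible in general under Gaussian noise. It also reverses a familiar diagnostic: of two reasonable fits, the one with more nearly normal residuals is the worse.

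The results are asymptotic, their exponents are not optimized, and we have run no simulations. They assume identically distributed noise, and their constants deteriorate near the normal law. Noise-free gradient methods that stop far from a global minimum are not covered.

## Appendix A.

This appendix proves Lemma 1 and Theorem 1. Constants may change from line to line. "With high probability" (w.h.p.) means with probability at least $1-N^{-A}$ for large $N$, for any prescribed $A$ on which the constants may depend. Polynomially many such events can therefore be intersected.

### A.1 Preliminaries

We use two standard inequalities.

*Chaining.* Suppose that $h(e,0)=0$ and $|h(e,a)-h(e,a')|\le C(1+|e|)|a-a'|$. Put $Y(u)=\sum_i[h(\varepsilon_i,u_i)-Eh(\varepsilon,u_i)]$. If $T$ has diameter at most $s$ and $x\ge\ell$, then
$$\sup_{u,v\in T}|Y(u)-Y(v)|\le C\ell\Big(\int_0^s\sqrt{H(T,r)}\,dr+s\sqrt x\Big)\tag{8}$$
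outside an event of probability $2e^{-x}$ and the common event $\max_i|\varepsilon_i|>C\ell$. This is Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) applied after truncation at $C\ell$. Recentering the truncated process costs at most $s$.

*Concentration.* If $\Phi$ is convex and $R$-Lipschitz, and $\xi_i$ is a function of $\varepsilon_i$ with $|\xi_i|\le C(1+|\varepsilon_i|)$, then w.h.p.
$$|\Phi(\xi)-E\Phi(\xi)|\le CR\ell^2.\tag{9}$$
This is Talagrand's inequality (Vershynin, 2018, Theorem 5.2.16) after the same truncation.

Call a Lipschitz function $\phi$ *admissible* if its remainder $r(e,a)=\phi(e-a)-\phi(e)+a\phi'(e)$ satisfies, for some constant $\Gamma_\phi$,
$$Er(\varepsilon,a)=\tfrac12\Gamma_\phi a^2+O(|a|^3),\qquad Er(\varepsilon,a)^2\le C|a|^3\qquad(|a|\le1).$$
The functions $\cos(te)$ and $\sin(te)$ are admissible uniformly in $t\in[0,2]$, with $\Gamma_\phi=E\phi''(\varepsilon)$. For $\phi(e)=|e|$ and $e\ne0$, we have $r(e,a)=2(|a|-|e|)_+1\{ea>0\}$. Under the density assumption this function is admissible with $\Gamma_\phi=2p_0$. Put
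$$X(u)=\sum_i[r(\varepsilon_i,u_i)-Er(\varepsilon,u_i)].$$

Let $\nu=6+8p/(2-p)$ and let $\eta_0$ be a small constant. Fix
$$D\ell^3\le S\le4N,\qquad N^{-b/8}\le\eta\le\eta_0.$$
These ranges ensure that $\ell^2\sqrt S\le\eta^2S$. We shall prove that, w.h.p., if $\hat u=\hat g-f$ satisfies $\|\hat u\|^2\le S$ and $\delta(\hat g)\le\eta^\nu$, then
$$|\langle\varepsilon,\hat u\rangle|\le CS,\qquad|\langle\psi(\varepsilon),\hat u\rangle|\le C\eta S,\qquad|X(\hat u)|\le C\eta S.\tag{10}$$

This statement then holds simultaneously for all dyadic $S$ and $\eta$ in these ranges. Choose the smallest such values with
$$S\ge NL(\hat g)+D\ell^3,\qquad\eta\ge\max\{\delta(\hat g)^{1/\nu},N^{-b/8}\}.\tag{11}$$
Lemma 1 follows with $c=\min(1/\nu,b/8)$ and $\delta_0=(\eta_0/2)^\nu$.

We shall also prove, without any condition on $\delta(\hat g)$, that w.h.p.
$$L(\hat g)\le64\quad\Longrightarrow\quad|Q(\hat g)|\le C\ell^2\sqrt{D/N}.\tag{12}$$

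### A.2 Proof of Lemma 1 for Least Squares

Applying (8) to $T_F\cup\{0\}$ gives (12). Let
$$T=\{u\in T_F:\|u\|^2\le S,\ \|u\|_\infty\le\eta^\nu\}.$$
For $s\le\sqrt S$ we have $H(T,s)\le\ell^{-3}S(\sqrt S/s)^p$. Applying (8) to $T\cup\{0\}$ gives $\sup_T|\langle\varepsilon,u\rangle|\le CS$, the first bound in (10).

*Step 1: discretization.* Put $\theta=\eta^{4/(2-p)}$, so that $\theta^{1-p/2}=\eta^2$ and $\eta^\nu=\eta^6\theta^{2p}$. Partition $T$ into cells of diameter at most $\theta\sqrt S$, with a set $T_0$ of representatives satisfying $\ln|T_0|\le\ell^{-3}S\theta^{-p}$.

Apply (8) to each cell with $x=\ln|T_0|+C\ell$. W.h.p., each of $\langle\varepsilon,u\rangle$, $\langle\psi(\varepsilon),u\rangle$, and $X(u)$ varies by at most $C\eta^2S$ within every cell.

For $v\in T_0$, the summands of $X(v)$ are bounded by $C\eta^\nu$ and have total variance at most $C\eta^\nu S$. Bernstein's inequality and a union bound give
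$$\max_{T_0}|X|\le C\big(\sqrt{\eta^\nu\theta^{-p}}+\eta^\nu\theta^{-p}\big)S\le C\eta S.$$
This proves the third bound in (10).

*Step 2: comparison of two noise laws.* Define
$$V(u)=\tfrac12\|u\|^2+\tfrac12\inf\{\mathrm{pen}(g):g\in F,\ g-f=u\}.$$
Let $V_0(v)$ be the infimum of $V$ on the cell of $v$, and set
$$\Phi(z)=\max_{v\in T_0}\{\langle z,v\rangle-V_0(v)\}.$$
For $t=\pm\eta$, consider
$$\xi=\varepsilon+t\psi(\varepsilon),\qquad\zeta=\lambda\varepsilon,\qquad\lambda=\sqrt{1+\eta^2E\psi(\varepsilon)^2}.$$
By the assumptions on $\psi$, their coordinates have the same mean and variance. We claim that
$$|E\Phi(\xi)-E\Phi(\zeta)|\le C\eta^2S.\tag{13}$$

We use the smooth-maximum method of Talagrand (2002) and Chatterjee (2005). The comparison of Gibbs weights that removes the dimension also appears in Sharma (2023). With $\beta=\eta^{-2}\theta^{-p}$, let
$$\Phi_\beta(z)=\beta^{-1}\ln\sum_{v\in T_0}e^{\beta(\langle z,v\rangle-V_0(v))}.$$
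Then $0\le\Phi_\beta-\Phi\le\eta^2S$. Let $m_i(z)$ be the mean of $|v_i|^3$ under weights proportional to the summands. Since $\partial_i^3\Phi_\beta$ is $\beta^2$ times a third central moment,
$$|\partial_i^3\Phi_\beta|\le8\beta^2m_i,\qquad\sum_im_i\le\eta^\nu S.$$
Also $\beta\eta^\nu\le\eta^4$, so changing $z_i$ by $x$ changes $m_i$ by a factor of at most $e^{2\eta^4|x|}$.

Let $W$ have independent coordinates, each distributed as $\xi_1$ with probability $w$ and as $\zeta_1$ otherwise. Take $W$ independent of $\varepsilon$, and write $W^{i\leftarrow x}$ for $W$ with coordinate $i$ replaced by $x$. Then
$$\frac{d}{dw}E\Phi_\beta(W)=\sum_iE\big[\Phi_\beta(W^{i\leftarrow\xi_i})-\Phi_\beta(W^{i\leftarrow\zeta_i})\big].$$
Expand both terms at $W^{i\leftarrow0}$. The terms of order at most two cancel in expectation. For small $\eta_0$, the exponential moment of the noise bounds the remainder by $C\beta^2Em_i(W^{i\leftarrow0})$. Moreover,
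$$Em_i(W)\ge Em_i(W^{i\leftarrow0})\,Ee^{-2\eta^4|W_i|}\ge c\,Em_i(W^{i\leftarrow0}).$$
The derivative is therefore at most $C\beta^2\eta^\nu S=C\eta^2S$ in absolute value. Integrating over $w\in[0,1]$ proves (13).

*Step 3: perturbation of the maximum.* The function $\Phi$ is convex and $\sqrt S$-Lipschitz. By (9) and (13), w.h.p. for both signs of $t$,
$$\Phi(\varepsilon+t\psi(\varepsilon))\le\Phi(\lambda\varepsilon)+C\eta^2S\le\Phi(\varepsilon)+C\eta^2S.$$
The second inequality uses $\lambda-1\le C\eta^2$ and $\sup_T|\langle\varepsilon,u\rangle|\le CS$.

If $\hat u\in T$, then $\hat u$ maximizes $\langle\varepsilon,u\rangle-V(u)$ on $T$ to within $\sqrt D\le\eta^2S$. By Step 1, its representative $\hat v$ attains $\Phi(\varepsilon)$ to within $C\eta^2S$. Hence
$$t\langle\psi(\varepsilon),\hat v\rangle\le\Phi(\varepsilon+t\psi(\varepsilon))-\big(\langle\varepsilon,\hat v\rangle-V_0(\hat v)\big)\le C\eta^2S.$$
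Take both signs, divide by $\eta$, and pass from $\hat v$ to $\hat u$ by Step 1. This gives the second bound in (10). □

### A.3 Proof of Lemma 1 for Noisy Queries

Condition on any internal randomness of the algorithm. Let $\bar\varepsilon$ be the sample mean of the noise. Then $\hat u=v+\bar\varepsilon\mathbf 1$, where $v$ is determined by the answers.

Round $\bar\varepsilon$ to a grid of mesh $N^{-2}$ in $[-1,1]$ and take a union bound over the grid. It then suffices to treat vectors $u$ determined by the answers. For (10), we replace $u$ by zero unless $\|u\|^2\le2S$ and $\|u\|_\infty\le2\eta^2$. For (12), we replace it by zero unless $\|u\|^2\le65N$.

Each sum to be bounded has the form $W=\sum_iw_i(\varepsilon_i)$. The functions $w_i$ are determined by the answers and satisfy
$$\int w_i\,dP=0,\qquad|w_i(e)|\le C|u_i|(1+|e|),$$
where $P$ is the noise law. Put $k_i=|\int e\,w_i(e)\,dP(e)|$.

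*Step 1: conditional means.* Let $\mathcal G_i$ be generated by the answers and all noise terms except $\varepsilon_i$. Put
$$h_i=\sum_tq_{ti}^2,\qquad M=\sum_tZ_tq_t,\qquad a_i=M_i+h_i\varepsilon_i.$$
The answers determine the queries, and $a_i$ is $\mathcal G_i$-measurable. By Bayes' formula, the law of $\varepsilon_i$ given $\mathcal G_i$ is proportional to $\exp(a_ie-h_ie^2/2)\,dP(e)$.

Let $z_i=\min(1,|a_i|+\sqrt{h_i})$ and $Y_i=E[1+|\varepsilon_i|\mid\mathcal G_i]$. We claim that
$$\big|E[w_i(\varepsilon_i)\mid\mathcal G_i]\big|\le k_iz_i+C|u_i|Y_iz_i^2.\tag{14}$$
If $z_i$ is below a small constant $c_0$, the exponential equals $1+a_ie+O(z_i^2e^2\exp(c_0|e|))$ and has integral $1+O(z_i^2)$. This gives (14). Otherwise, (14) follows from the trivial bound $C|u_i|Y_i$.

*Step 2: the size of $z$.* Let $M^{(t)}$ be the partial sums of $M$, and put $B_t=2D+2\sum_{s\le t}\|q_s\|^2$. A Gaussian integral and the Cauchy–Schwarz inequality give
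$$E\big[e^{\|M^{(t)}\|^2/B_t}\mid\text{past}\big]\le(B_t/B_{t-1})^{1/2}\,e^{\|M^{(t-1)}\|^2/B_{t-1}}.$$
Thus $B_t^{-1/2}e^{\|M^{(t)}\|^2/B_t}$ is a supermartingale, and $Ee^{\|M\|^2/(4D)}\le\sqrt2$. Treating the cases $h_i\le1$ and $h_i>1$ separately, we also have
$$\sum_iz_i^2\le C\|M\|^2+CD\max_i(1+\varepsilon_i^2).$$
Let $r=2\lceil\ell\rceil$, and write $[\,\cdot\,]_r$ for the $L^r$ norm of a random variable. It follows that
$$\Big[\sum_iz_i^2\Big]_{2r}\le C\ell^2D,\qquad\big[\max_iY_i\big]_{2r}\le N^{1/(2r)}\big[1+|\varepsilon|\big]_{2r}\le C\ell.\tag{15}$$

*Step 3: moments.* We argue in the manner of Chatterjee (2007). Let $U^2=\sum_iw_i(\varepsilon_i)^2$, and let $\Lambda$ be the sum over $i$ of the left side of (14). The variable $W_i=W-w_i(\varepsilon_i)$ is $\mathcal G_i$-measurable. Adding and subtracting $W_i^{r-1}$ in $EW^r=\sum_iE[w_i(\varepsilon_i)W^{r-1}]$ gives
$$EW^r\le rE\big[U^2(|W|+U)^{r-2}\big]+E\big[\Lambda(|W|+U)^{r-1}\big].$$
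If $[W]_r\ge r[U]_r$, Hölder's inequality turns this into $[W]_r\le3[W]_r/r+3[\Lambda]_r$. In either case, therefore,
$$[W]_r\le r[U]_r+6[\Lambda]_r.$$
By Markov's inequality, $|W|\le C[W]_r$ w.h.p.

Suppose that $\sum_ik_i^2\le\bar k^2$ always. Using (14), (15), and $D\ell^3\le S$, we obtain w.h.p.
$$|W|\le C\big(\ell^2\sqrt S+\bar k\sqrt S+\eta^2S\big).$$
For $w_i(e)=u_ie$, take $\bar k=\sqrt{2S}$. For $w_i(e)=u_i\psi(e)$, take $\bar k=0$. For the summands of $X(u)$, we have $k_i^2\le C|u_i|^3$, so take $\bar k=C\eta\sqrt S$. These are the three bounds in (10).

Finally, (14) also gives $\Lambda\le C\|u\|\,\|z\|\max_iY_i$. Together with (15) and $\|u\|^2\le65N$, this proves (12). □

### A.4 Proof of Theorem 1

Choose $S$ and $\eta$ by (11), and put $s=S/N$. Then $\eta s\le C\mathcal E(\hat g)$. By (10) and $|Q|\le\sigma_0\delta(\hat g)$, w.h.p.
$$L+|Q|\le C\min(s,\eta).\tag{16}$$

For admissible $\phi$, write $\phi'(e)=E\phi'(\varepsilon)+e\,E[\varepsilon\phi'(\varepsilon)]+\psi(e)$. This $\psi$ satisfies the hypotheses of Lemma 1. Since the residuals sum to zero, $\hat u$ has mean $\bar\varepsilon$. Thus (10) yields
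$$\frac1N\sum_i\phi(e_i)=\frac1N\sum_i\phi(\varepsilon_i)-\bar\varepsilon\,E\phi'(\varepsilon)-Q\,E[\varepsilon\phi'(\varepsilon)]+\tfrac12\Gamma_\phi L+O(\eta s).\tag{17}$$

Define
$$\varphi_0(t)=\frac1N\sum_je^{\mathrm it\varepsilon_j}-\mathrm it\varphi(t)\bar\varepsilon.$$
Applying (17) to sines and cosines gives
$$\frac1N\sum_j\exp(\mathrm ite_j)=\varphi_0(t)-t\varphi'(t)Q-\tfrac12t^2\varphi(t)L+O(\eta s).\tag{18}$$
This holds first on a grid of mesh $1/N$, and then uniformly on $[0,2]$ because the explicit terms are $C$-Lipschitz in $t$.

Truncation and Hoeffding's inequality on the same grid show that, w.h.p., $\varphi_0-\varphi$, $\varphi_0'-\varphi'$, and $\sigma_0-1$ are all $O(N^{-1/4})=O(\eta)$, uniformly on $[0,2]$. By (1) and (16),
$$1/\hat\sigma=1/\sigma_0+Q-L/2+O(\eta s).\tag{19}$$
Hence, for $0\le t\le1$,
$$\varphi_0(t/\hat\sigma)=\varphi_0(t/\sigma_0)+t\varphi'(t)(Q-L/2)+O(\eta s).$$

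Put $d(t)=N^{-1}\sum_j\exp(\mathrm ite_j/\hat\sigma)-e^{-t^2/2}$ and $d_0(t)=\varphi_0(t/\sigma_0)-e^{-t^2/2}$. When (18) is evaluated at $t/\hat\sigma$, the terms in $Q$ cancel. Since $\varphi'+t\varphi=\Delta'+t\Delta$, we get
$$d(t)-d_0(t)=-\tfrac12Lt\,\big(\Delta'(t)+t\Delta(t)\big)+O(\eta s).$$
Both $d$ and $d_0$ equal $\Delta+O(\eta)$. Both are also $O(t)$, because they vanish at zero and have bounded derivatives. With $J_0=\int_0^1|d_0|^2\,dt/t$,
$$J(\hat g)-J_0=\int_0^1\mathrm{Re}\big[(d-d_0)\overline{(d+d_0)}\big]\frac{dt}t=-L\int_0^1\mathrm{Re}\big[(\Delta'+t\Delta)\bar\Delta\big]dt+O(\eta s).$$
The last integral equals $\gamma$, which proves (2).

Taking $\phi(e)=|e|$ in (17) gives (3), with
$$\mu_0=\frac1N\sum_i|\varepsilon_i|-\bar\varepsilon\,E\,\mathrm{sign}(\varepsilon)=\mu+O(N^{-1/4}).$$
Multiplying that expansion by (19) and using (16) gives (4), with $G_0=\mu_0/\sigma_0$. □

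## Appendix B.

This appendix proves the results on selection. Random inequalities hold with probability tending to one, simultaneously over the candidates.

### B.1 Proof of Theorem 2

If $L_j\le64$, then (1) and (12) give $R_{emp}(\hat g_j)=\sigma_0^2+L_j+o(1/\ell)$. Otherwise $R_{emp}(\hat g_j)\ge(8-\sigma_0)^2\ge36$. Thus $j^*\in\mathcal J$, and every $j\in\mathcal J$ has $L_j\le L_{j^*}+2/\ell=o(1)$. By (6), $\delta(\hat g_j)=o(1)$ uniformly on $\mathcal J$, so Theorem 1 applies there.

If $L_j\ge D_j\ell^3/N$, then $\mathcal E(\hat g_j)=o(1)L_j$. Otherwise (6) gives $\delta(\hat g_j)\le N^{-\alpha b/2}$. In both cases, for a new constant $c>0$,
$$\big|\gamma^{-1}(J_0-J(\hat g_j))-L_j\big|\le o(1)L_j+N^{-2c}D_j/N.$$
Since $J(\hat g_{\hat j})\ge J(\hat g_{j^*})$, this implies (7) and the statement about the ratio. The argument for $G$ is the same, using (4). □

### B.2 Proof of Lemma 2

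Every cube contains an input at which $(g-f)^2\le2L(g)/h^m$. Any other point of the cube is reached from that input by at most $m$ axis-parallel moves of length at most $h$. □

### B.3 Proof of Theorem 3

Let $\lambda=N^{1/4}$ and $d=2\lceil\sqrt N\rceil$. Let $\mathcal T\subset\mathbb R^N$ be the $d$-dimensional space spanned by $\cos2\pi jx$ and $\sin2\pi jx$ for $1\le j\le d/2$.

Choose a uniformly random orthonormal basis $b_1,\dots,b_d$ of $\mathcal T$. Independently, let $k=1+2\Pi$, where $\Pi$ is Poisson with mean $\lambda/2$. On the event $k>2\lambda$, whose probability tends to zero, reset $k$ to one. Take the target $f=\sqrt\lambda\,b_1$ and the models
$$\mathrm{span}(\mathbf 1,b_1),\qquad\mathrm{span}(\mathbf 1,b_2,\dots,b_{k+1}).$$
For every realization, the first fit has $EL=2/N$. The second has $L\ge\lambda/N$ and $EL\le4\lambda/N$.

Write the fits as $\bar y\mathbf 1+Y_1$ and $\bar y\mathbf 1+Y_2$, and the projection of $y$ onto $\mathcal T$ as $Y_1+Y_2+Y_3$. Under Gaussian noise, the remaining component of $y$ is independent of this orthogonal triple. The law of the triple is invariant under orthogonal maps of $\mathcal T$, so it is determined by the law of the three norms.

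Given $k$, the squared norms are independent, with laws $\chi_1^2(\lambda)$, $\chi_k^2$, and $\chi^2_{d-1-k}$. We have $k-\lambda=O_P(N^{1/8})=o_P(\sqrt d)$. By the local central limit theorem, replacing the third law by $\chi^2_{d-\lceil\lambda\rceil}$ changes the joint law by $o(1)$ in total variation. Moreover, the Poisson mixture $\chi^2_{1+2\Pi}$ is exactly the noncentral law $\chi_1^2(\lambda)$.

Consequently, exchanging the two fits changes the joint law of the samples and fits by $o(1)$ in total variation. When the fits are presented in random order, any rule errs with probability at least $1/2-o(1)$. Some fixed basis, value of $k$, and order therefore give at least this error probability.

For non-Gaussian noise, both fits have complexity $D=\ell^2N^{1/4}$. Trigonometric polynomials of this degree satisfy $\delta^2\le(d+1)L$, so $\delta=O_P(N^{-1/8})$ and (6) holds with $\alpha=1/7$. Theorem 2 gives $L_{\hat j}=o_P(N^{-3/4})$, which excludes the second fit. □

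### B.4 Proof of Theorem 4

We may decrease $b$ as needed. Put $\rho=\rho_N+N^{b-1}$ and $L_n=L(\hat f_n)$.

*Step 1: the hypotheses of Theorem 2.* If $g\in F_n$ and $L(g)$ is bounded, then $|w_0|\le CN^2$. On this range, the network has a Lipschitz constant polynomial in $N$ as a function of its parameters, in the supremum norm. A grid of parameters therefore gives
$$H(T_{F_n},r)\le Cn\ln(2N/r)\qquad(0<r\le N).\tag{20}$$
The free bias $w_0$ centers the residuals, so $\hat f_n$ has complexity $D_n=Cn\ell+N^b\le N^{1-b}$. The function $\hat f_n-f$ has oscillation at most $2mB$ and sample mean $\bar\varepsilon$. Hence $\bar\delta_n:=\sup|\hat f_n-f|\le2mB+1$.

By Chernoff's inequality, consider all regular partitions into cubes, or into slabs along the first coordinate, with at most $N/\ell^2$ cells: every cell contains at least half its expected number of inputs. Apply Lemma 2 with $1/h=\lceil(L_n+D_n/N)^{-1/(2a+m)}\rceil$ to obtain
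$$\bar\delta_n\le C(L_n+D_n/N)^{a/(2a+m)}.\tag{21}$$
This implies (6).

Choose $g_0\in F'_{n_0}$ with $n_0\le N\rho$ and $\mathcal R(g_0)\le\rho$. The function $u_0=g_0-f$ is uniformly bounded. Chebyshev's inequality gives $\|u_0\|^2\le2N\rho$ and $|\langle\varepsilon,u_0\rangle|\le N\rho$. Comparing $\hat f_{n_0}$ with $g_0$, and using (1) and (12), shows that $\min_nL_n\to0$.

*Step 2: large networks have large risk.* Let $n\ge C_1N\rho$ for a large constant $C_1$, and put $k=\lfloor n/2\rfloor-1$. For $1\le j\le k$, define
$$\chi_j(x)=\tanh(kx^{(1)}-j+1)-\tanh(kx^{(1)}-j).$$
These functions are nonnegative, with $\sum_j\chi_j\le2$ and $\sum_j|\partial_1\chi_j|\le Ck$. Also $\chi_j\ge1/2$ on the $j$th slab, so $\|\chi_j\|^2\ge N/(8k)$. For a small constant $\tau>0$, set
$$g_1=\tau\sqrt{k/N}\sum_j\mathrm{sign}\langle\varepsilon,\chi_j\rangle\,\chi_j.$$
This network has $k+1$ units and $\|g_1\|^2\le4\tau^2k$. Since $k^{1+2a}\le N$,
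$$\omega(g_1,h)\le C\tau\sqrt{k/N}\,(kh)^a\le Bh^a/2.$$
Thus $g_0+g_1\in F_n$.

The quantity $\langle\varepsilon,g_1\rangle=\tau\sqrt{k/N}\sum_j|\langle\varepsilon,\chi_j\rangle|$ is convex and $2\tau\sqrt k$-Lipschitz in $\varepsilon$. Comparison of second and fourth moments gives $E|\langle\varepsilon,\chi_j\rangle|\ge c\|\chi_j\|$. By (9), $\langle\varepsilon,g_1\rangle\ge c\tau k$. The optimality of $\hat f_n$ now yields
$$2\langle\varepsilon,\hat f_n-f\rangle\ge2\langle\varepsilon,u_0+g_1\rangle-\|u_0+g_1\|^2\ge2c\tau k-8\tau^2k-6N\rho\ge c'n,$$
when $\tau$ is small and then $C_1$ is large.

On the other hand, (8) and (20) give $|\langle\varepsilon,u\rangle|\le Cn/\sqrt\ell$ for all $u\in T_{F_n}$ with $\|u\|^2\le n/\ell^4$. Therefore
$$L_n\ge\frac{n}{N\ell^4}\qquad(n\ge C_1N\rho).\tag{22}$$
For smaller $n$, we have $D_n/N\le C\ell\rho$. Hence, for every fixed $c>0$ and all $n$,
$$N^{-c}D_n/N\le o(1)L_n+N^{-c/2}\rho.\tag{23}$$
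Theorem 2 then gives $L_{\hat n}\le(1+o(1))\min_nL_n+N^{-c}\rho$, with a smaller $c$.

*Step 3: the expected risk.* The functions $g-f$ with $g\in F_n$ and $\sup|g-f|\le2mB+1$ have an $N^{-2}$-net in the supremum norm of size at most $e^{CD_n}$. Bernstein's inequality for the squares of the net elements gives
$$|L_n-\mathcal R(\hat f_n)|\le\mathcal R(\hat f_n)/\ell+C\ell\,\bar\delta_n^2D_n/N+CN^{-2}.$$
The middle term is $o(1)L_n$ if $L_n\ge\ell^3D_n/N$. Otherwise it is at most $N^{-c}D_n/N$, by (21). Using (23), we obtain
$$\mathcal R(\hat f_n)=(1+o(1))L_n+O(N^{-c}\rho)$$
uniformly in $n$. Together with Step 2, this proves the oracle inequality.

Under the final assumption of the theorem, choose $b<1/(2s+1)$, so that $\rho$ has order $N^{-2s/(2s+1)}$. For $n<C_1N\rho$, the approximation error is at least $c\rho$. For larger $n$, (22) applies. Thus $\min_n\mathcal R(\hat f_n)\ge c\rho/\ell^4$, and both remainders are negligible. □
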